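# Cross-validation risk bounds without stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a small leave-two-out error certifies a small risk for a suitable combination of the cross-validated classifiers, whichever algorithm trained them. When the error is zero, the bound is of order $1/n$ at any fixed confidence level, although each classifier is tested on only two of the $n$ examples. For a bounded loss with Helly number $p\ge2$, holding out $p$ examples suffices. If the loss is also $\{0,1\}$-valued, fewer do not suffice, and our bound is tight up to factors depending on $p$. A worst-case variant of the estimate gives confidence $1-\delta$ with $O(p\ln(1/\delta))$ held-out examples.

## 1 Introduction

We ask how many examples must be withheld from an arbitrary learning algorithm in order to certify a small risk. Let $\mathrm{CV}_k$ be the leave-$k$-out error of the algorithm on an i.i.d. sample of size $n$. For classification and any $2\le k\le n$, we combine the cross-validated classifiers into a classifier $\widehat H$ such that, for every $v\in[0,1]$,

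$$
\mathbb E\Big[\mathrm{risk}(\widehat H)\,\mathbf 1\{\mathrm{CV}_k\le v\}\Big]=O\left(v+\sqrt{\frac vk}+\frac1n\right). \tag{1}
$$

The constant is universal. By Markov's inequality, the probability that $\mathrm{CV}_k\le v$ while the risk exceeds $1/\delta$ times the right-hand side is at most $\delta$.

Our starting point is the on-line analysis of Cesa-Bianchi and Gentile [7], which also covers every algorithm. If $M$ is the average loss in the last $k$ trials of an incremental run, their Theorem 4 selects a hypothesis whose risk, at fixed confidence, is at most $M+O\big(\sqrt{M\ln n/k}+(\ln n)^2/k\big)$. They ask for lower bounds, particularly when the cumulative loss is bounded by a constant. A term of order $1/k$ appears unavoidable, since only $k$ examples are unseen by the learner. We show that it is indeed necessary for selection and for weighted voting, even if all splits of the sample are available. Bound (1) replaces it by $1/n$ through a combination that depends on the instance being classified. The gain occurs when $v$ is small compared with $1/k$, and it is of order $n$ when $v=0$ and $k=2$.

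All three terms in (1) are necessary, and no bound of this kind holds for $k=1$. The threshold $k=2$ is the Helly number of the zero-one loss, and we obtain the optimal rate for every $\{0,1\}$-valued loss with finite Helly number $p\ge2$. We also prove a bound with logarithmic dependence on $1/\delta$, in which each example is charged its largest held-out loss rather than its average one.

Guarantees for cross-validation have traditionally rested on stability assumptions [8, 12, 4]. Kearns and Ron [12] show that some such assumption is needed if the leave-one-out error is to estimate the risk of the algorithm's own output. For arbitrary algorithms, Blum, Kalai and Langford [3] show that cross-validation and progressive validation retain the guarantees of a single hold-out. Further martingale bounds are given in [20, 22], and recent lower bounds on the fluctuations of cross-validation in [18, 21]. The impossibility results of [10, 17] concern estimating the performance of a given algorithm, whereas we bound the risk of a new hypothesis from above. We know of no earlier bound for arbitrary algorithms that tends to zero while the number of held-out examples stays fixed.

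Our proofs add a few fresh examples to the sample and count the ways of removing them again. Counting of this type underlies the one-inclusion algorithm [11], the jackknife+ [1], and the moment calculations of the scenario approach [6]. We also use the fact that two deletions can be reconciled by performing both, an idea found in private evaluation of black-box functions [14, 16]. Helly numbers play a different role in proper learning [5].

**Notation.** Examples are pairs $z=(x,y)\in\mathcal X\times\mathcal Y$, hypotheses are maps $h:\mathcal X\to\mathcal D$, and the loss is a function $\ell:\mathcal D\times\mathcal Y\to[0,1]$. We write $\ell(h,z)$ for $\ell(h(x),y)$. The sample $Z^n=(Z_1,\dots,Z_n)$ and a fresh example $Z=(X,Y)$ are i.i.d., and $\mathrm{risk}(h)=\mathbb E\,\ell(h,Z)$. An algorithm $A$ is any map from finite sequences of examples to hypotheses. It may depend on the order of its input, so on-line algorithms are included. If it is randomized, we use the same seed in all runs and condition on that seed. We write $[n]=\{1,\dots,n\}$ and assume that all functions and selections below are measurable.

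## 2 Two bounds on the leave-out ensemble

For a sequence $U$ and a set of indices $S$, let $U^{-S}$ be the subsequence obtained by deleting the entries in $S$. The remaining entries keep their order, and we refer to them by their original indices. Fix $1\le k\le n$. The *ensemble* consists of the hypotheses

$$
H_T=A\big((Z^n)^{-T}\big),\qquad T\subseteq[n],\quad |T|=k.
$$

Thus $H_T$ is the hypothesis held by an on-line learner after $n-k$ trials, when the examples in $T$ are moved to the end. The letter $T$ always denotes a set of $k$ indices. We use the two statistics

$$
\mathrm{CV}_k=\frac1n\sum_{i=1}^n\operatorname*{avg}_{T\ni i}\ell(H_T,Z_i),
\qquad
W_k=\frac1n\sum_{i=1}^n w_i,\quad\text{where } w_i=\max_{T\ni i}\ell(H_T,Z_i).
$$

The first is the usual leave-$k$-out estimate. Note that $W_k=0$ if and only if $\mathrm{CV}_k=0$.

In this section we bound the loss of the ensemble when some of the deleted examples may be chosen after seeing the test example, including its label. Section 3 removes the need for the label. For $1\le a\le n$, define

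$$
m_i(z)=\operatorname*{avg}_{T\ni i}\ell(H_T,z),
\qquad
\mu_a(z)=\min_{|I|=a}\frac1a\sum_{i\in I}m_i(z).
$$

**Proposition 1** *Let $G$ be a set of samples on which $\mathrm{CV}_k\le v$. For every $1\le a\le n$ and $\Gamma\ge0$,*

$$
\mathbb E\Big[\mathbf 1\{Z^n\in G\}\min\{1,\Gamma\mu_a(Z)\}\Big]\le\frac{a+2\Gamma nv}{n+1}.
$$

*Proof.* Let $U=(Z_1,\dots,Z_{n+1})$ be i.i.d. and let $V=\{j:U^{-j}\in G\}$. Every pair $(U^{-j},Z_j)$ is distributed as $(Z^n,Z)$. It therefore suffices to prove, for every $U$, that

$$
\sum_{j\in V}\min\{1,\Gamma\mu_a(Z_j;U^{-j})\}\le a+2\Gamma nv, \tag{2}
$$

where the second argument of $\mu_a$ indicates the sample. This is immediate if $|V|\le a$, so suppose that $|V|>a$.

For $i\ne j$, let $c_{ij}$ be the average of $\ell(A(U^{-S}),Z_j)$ over all sets $S$ of size $k+1$ that contain $i$ and $j$. This number has two interpretations. For the sample $U^{-j}$, it equals $m_i(Z_j)$. For the sample $U^{-i}$, it is the average held-out loss of $Z_j$. The second interpretation gives $\sum_{j\ne i}c_{ij}\le nv$ for every $i\in V$. The first gives

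$$
\mu_a(Z_j;U^{-j})\le\frac1{|V|-1}\sum_{i\in V\setminus\{j\}}c_{ij}\qquad(j\in V),
$$

because the average of the $a$ smallest entries of a list is at most the average of any $a$ or more entries. Summing over $j\in V$ yields at most $|V|nv/(|V|-1)\le2nv$, which proves (2). ∎

To control higher moments we add several fresh examples. For $1\le q\le k$, let

$$
\ell^*(z)=\min_{|Q|\le q}\ \max_{T\supseteq Q}\ell(H_T,z),
\qquad
\mathrm{risk}^*=\mathbb E[\ell^*(Z)\mid Z^n].
$$

**Lemma 2** *Let $U$ be a sequence of $n+q$ examples, and let $Q,Q'\subseteq[n+q]$ have size $q$. For every $j\in Q\setminus Q'$,*

$$
\ell^*(Z_j;U^{-Q})\le w_j(U^{-Q'}).
$$

*Proof.* Use the set $Q'\setminus Q$ in the minimum defining the left-hand side. This bounds it by the maximum of $\ell(A(U^{-S}),Z_j)$ over sets $S\supseteq Q\cup Q'$ of size $k+q$. For each such $S$, the set $S\setminus Q'$ has size $k$ and contains $j$. The corresponding loss therefore occurs in the maximum defining $w_j(U^{-Q'})$. ∎

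**Proposition 3** *For every $1\le q\le k\le n$,*

$$
\mathbb E\left[\left(\frac{\mathrm{risk}^*}{W_k+q/n}\right)^q\right]\le1.
$$

This contains a stability bound as a special case. Suppose that deleting one example from a sample of size between $n-q+1$ and $n$ changes every loss by at most $\beta$, and let $\widehat R$ be the training error of $A(Z^n)$. Taking $k=q$, we obtain $\mathrm{risk}(A(Z^n))\le q\beta+\delta^{-1/q}(\widehat R+q\beta+q/n)$ with probability at least $1-\delta$; compare [13]. The proposition itself assumes no stability, and $W_k$ is computed from the observed sample.

*Proof.* Let $U$ consist of $n+q$ i.i.d. examples. For each set $Q$ of size $q$, the examples in $Q$ are independent of one another and of $U^{-Q}$. Hence

$$
\binom{n+q}{q}\,\mathbb E\left[\left(\frac{\mathrm{risk}^*}{nW_k+q}\right)^q\right]
=\mathbb E\sum_{|Q|=q}\frac{\prod_{j\in Q}\ell^*(Z_j;U^{-Q})}{\big(nW_k(U^{-Q})+q\big)^q}. \tag{3}
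$$

Fix $U$, and choose $Q'$ of size $q$ minimizing $W_k(U^{-Q'})$. Put $b_j=1$ for $j\in Q'$ and $b_j=w_j(U^{-Q'})$ otherwise. Every denominator in (3) is at least $(\sum_jb_j)^q$. By Lemma 2 and $\ell\le1$, the numerator indexed by $Q$ is at most $\prod_{j\in Q}b_j$. Since

$$
\sum_{|Q|=q}\ \prod_{j\in Q}b_j\le\frac1{q!}\Big(\sum_jb_j\Big)^q,
$$

the right-hand side of (3) is at most $1/q!$. The claim follows from $q!\binom{n+q}{q}\ge n^q$. ∎

## 3 Building a good hypothesis from the ensemble

Both $\mu_a(x,y)$ and $\ell^*(x,y)$ use deletions that depend on $y$. We need one decision that is comparably good for all labels.

The *Helly number* of $\ell$ is the least $p$ with the following property. For every $\tau:\mathcal Y\to[0,\infty)$, if any $p$ or fewer of the constraints

$$
\ell(d,y)\le\tau(y),\qquad y\in\mathcal Y,
$$

have a common solution $d\in\mathcal D$, then all of them do.

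The zero-one loss has Helly number $2$ on any label set with at least two elements. Predicting a list of $s$ labels, out of more than $s$, has Helly number $s+1$. If $\mathcal D\subset\mathbb R^s$ is compact and convex, and $\ell$ is continuous and convex in its first argument, Helly's theorem bounds the number by $s+1$. In particular, it is at most $2$ for the usual bounded regression losses.

**Lemma 4** *Suppose that $\ell$ has Helly number at most $p$, where $2\le p\le k$. For $1\le a\le n$, set*

$$
\theta=\frac{ka}n,\qquad\Gamma_a=10p^2\left(1+\frac{2p}\theta\right)^{p-1}.
$$

*For every sample and every instance $x$, there is a decision $d$ such that $\ell(d,y)\le\Gamma_a\mu_a(x,y)$ for all $y\in\mathcal Y$.*

*Proof.* It is enough to satisfy the constraints for $p$ given labels $y_1,\dots,y_p$. Let $I_l$ attain the minimum in $\mu_a(x,y_l)$. Draw $T$ uniformly, and put $N_l=|T\cap I_l|$ and $L_l=\ell(H_T(x),y_l)$. Then

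$$
\mathbb EN_l=\theta,\qquad\mathbb E[N_lL_l]=\theta\,\mu_a(x,y_l).
$$

For $t>0$, let $B_t$ be the event that $N_l\ge t$ for all $l$. Whenever it has positive probability,

$$
\mathbb E[L_l\mid B_t]\le\frac{\theta}{t\,\mathbb P(B_t)}\,\mu_a(x,y_l). \tag{4}
$$

We choose $t$ so that the fraction in (4) is at most $\Gamma_a/p$.

If $\theta\ge8p$, take $t=\theta/2$. The hypergeometric variable $N_l$ has variance at most $\theta$. Chebyshev's inequality and a union bound give $\mathbb P(B_t)\ge1-4p/\theta\ge1/2$, so the fraction is at most $4$.

If $\theta<8p$, take $t=1$. Generate $T$ by drawing $k$ independent uniform indices and completing the resulting set, uniformly at random, to size $k$. Assign a separate group of $\lfloor k/p\rfloor\ge k/(2p)$ draws to each $I_l$. Using $1-e^{-s}\ge s/(1+s)$, we get

$$
\mathbb P(B_1)\ge\big(1-e^{-\theta/(2p)}\big)^p\ge\left(\frac\theta{\theta+2p}\right)^p.
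$$

The fraction is then at most $(\theta+2p)(1+2p/\theta)^{p-1}\le\Gamma_a/p$.

Now write $e_l=\mathbb E[L_l\mid B_t]$. If $e_l=0$, then $L_l=0$ throughout $B_t$. The sum of $L_l/e_l$ over the other indices has conditional mean at most $p$. Thus some $T\in B_t$ satisfies $L_l\le pe_l$ for every $l$. By (4), the decision $H_T(x)$ meets all $p$ constraints. ∎

Define

$$
\phi(v)=\left(\frac v{k^{p-1}}\right)^{1/p},
$$

and let $a(v)$ be the largest power of two not exceeding $\max\{1,n\phi(v)\}$. Let $\widehat H(x)$ be a decision supplied by Lemma 4 with $a=a(\mathrm{CV}_k)$. For the zero-one loss, $\widehat H$ predicts the unique label with $\Gamma_a\mu_a(x,y)<1$ if there is one, and an arbitrary label otherwise. When $k=2$, this takes $O(n^2)$ runs of $A$.

Our main result bounds the risk of this hypothesis.

**Theorem 5** *Let $0\le\ell\le1$ have Helly number at most $p$, and let $2\le p\le k\le n$. For every algorithm, every distribution and every $v\in[0,1]$,*

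$$
\mathbb E\Big[\mathrm{risk}(\widehat H)\,\mathbf 1\{\mathrm{CV}_k\le v\}\Big]
\le C_p\left(v+\left(\frac v{k^{p-1}}\right)^{1/p}+\frac1n\right),
$$

*where $C_p$ depends only on $p$.*

The case $p=2$ is (1). To use it as a test, take $k=2$ and $n\ge C/(\varepsilon\delta)$, and accept $\widehat H$ when $\mathrm{CV}_2\le c\varepsilon^2\delta^2$, for suitable universal constants $c$ and $C$. The probability of accepting a hypothesis of risk greater than $\varepsilon$ is then at most $\delta$. If $A$ has expected risk $r$ on $n-2$ examples, then $\mathbb E\,\mathrm{CV}_2=r$, so the test accepts with probability at least $1-r/(c\varepsilon^2\delta^2)$. A sufficiently accurate learner thus needs two additional examples for certification, where a hold-out set needs order $1/\varepsilon$.

*Proof.* For each power of two $a\le a(v)$, let $G_a$ be the event that $\mathrm{CV}_k\le v$ and $a(\mathrm{CV}_k)=a$. These events partition $\{\mathrm{CV}_k\le v\}$. On $G_a$ we have $n\phi(\mathrm{CV}_k)<2a$, and therefore

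$$
\mathrm{CV}_k\le v_a:=\min\big\{v,\ k^{p-1}(2a/n)^p\big\}.
$$

On the same event, $\ell(\widehat H,z)\le\min\{1,\Gamma_a\mu_a(z)\}$ for all $z$. Proposition 1 gives

$$
\mathbb E\big[\mathrm{risk}(\widehat H)\mathbf 1_{G_a}\big]\le\frac{a+2\Gamma_anv_a}{n+1}. \tag{5}
$$

With $\theta=ka/n$, we have $nv_a\le2^pa\theta^{p-1}$. Consequently,

$$
\Gamma_anv_a\le10p^22^{p-1}\Big(1+(2p/\theta)^{p-1}\Big)nv_a
\le10p^22^{p-1}\Big(nv_a+2^p(2p)^{p-1}a\Big).
$$

The right-hand side of (5) is thus at most $C'_p(v_a+a/n)$, for a constant $C'_p$.

It remains to sum over $a$. First, $\sum_aa\le2a(v)\le2+2n\phi(v)$. Next, suppose that $a=2^{-j}a(v)$ with $j\ge1$. Then $a(v)\ge2$, so $a(v)\le n\phi(v)$ and $v_a\le2^{-(j-1)p}v$. Together with $v_{a(v)}\le v$, this gives $\sum_av_a\le3v$ and completes the proof. ∎

The next result gives a much smaller dependence on the confidence, in terms of the larger statistic $W_k$.

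**Theorem 6** *Let $0\le\ell\le1$ have Helly number at most $p$, and let $q\ge1$ be an integer with $pq\le k\le n$. From the ensemble of any algorithm one can construct a hypothesis $\widetilde H$ such that, for every distribution and every $0<\delta<1$,*

$$
\mathbb P\left(\mathrm{risk}(\widetilde H)>\delta^{-1/q}\Big(W_k+\frac qn\Big)\right)\le\delta.
$$

Taking $q=\lceil\eta^{-1}\ln(1/\delta)\rceil$ makes the leading factor at most $e^\eta$. In particular, for classification with $k=2\lceil\ln(1/\delta)\rceil$, a leave-$k$-out error of zero certifies risk at most $e\lceil\ln(1/\delta)\rceil/n$.

*Proof.* Fix $x$ and labels $y_1,\dots,y_p$, and let $Q_l$ attain the minimum in $\ell^*(x,y_l)$. Since $pq\le k$, some $T$ contains $Q_1\cup\dots\cup Q_p$. Then $\ell(H_T(x),y_l)\le\ell^*(x,y_l)$ for all $l$. The Helly property supplies a decision $\widetilde H(x)$ with $\ell(\widetilde H(x),y)\le\ell^*(x,y)$ for every $y$. Hence $\mathrm{risk}(\widetilde H)\le\mathrm{risk}^*$, and we conclude by Proposition 3 and Markov's inequality. ∎

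The same argument yields prediction intervals whose coverage is controlled conditionally on the training sample. The jackknife+ and full conformal prediction lack such a guarantee for arbitrary algorithms [2], although stability restores it [15].

**Corollary 7** *Let $\mathcal D=\mathcal Y=\mathbb R$, let $2\le2q\le k\le n$, and let $0\le s<n$ be an integer. Define*

$$
\widetilde H(x)=\max_{|Q|\le q}\ \min_{T\supseteq Q}H_T(x).
$$

*Let $\rho$ be the $(s+1)$-th largest of the numbers $w_i=\max_{T\ni i}|H_T(X_i)-Y_i|$, and let $\alpha=\mathbb P(|Y-\widetilde H(X)|>\rho\mid Z^n)$. For every algorithm and distribution,*

$$
\mathbb E\,\alpha^q\le\prod_{j=1}^q\frac{s+j}{n+j}.
$$

The right-hand side is the $q$-th moment of the $\mathrm{Beta}(s+1,n-s)$ law. This is the law of the miscoverage of split conformal prediction with $n$ fresh calibration examples and continuous residuals [19]. Equality therefore holds when $A$ ignores its input and the residuals are continuous.

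*Proof.* For every $Q$ of size at most $q$,

$$
\min_{T\supseteq Q}H_T(x)\le\widetilde H(x)\le\max_{T\supseteq Q}H_T(x).
$$

The second inequality holds because some $T$ contains both $Q$ and a maximizer in the definition of $\widetilde H(x)$. Thus $|\widetilde H(x)-y|\le\ell^*(x,y)$ for the absolute loss. Lemma 2 applies to this loss, since its proof does not use boundedness.

Given $n+q$ examples $U$, choose $Q'$ of size $q$ minimizing $\rho(U^{-Q'})$. If $j\in Q\setminus Q'$ and the interval trained on $U^{-Q}$ misses $Z_j$, then

$$
w_j(U^{-Q'})\ge\ell^*(Z_j;U^{-Q})>\rho(U^{-Q})\ge\rho(U^{-Q'}).
$$

At most $s$ indices satisfy $w_j(U^{-Q'})>\rho(U^{-Q'})$. Hence at most $\binom{s+q}q$ of the $\binom{n+q}q$ sets $Q$ have all their examples missed. For i.i.d. $U$, each $Q$ has this property with probability $\mathbb E\,\alpha^q$. ∎

## 4 Lower bounds

We first show that neither the condition $k\ge p$ nor the rate in Theorem 5 can be improved for $\{0,1\}$-valued losses. The construction extends the parity examples familiar from the study of leave-one-out estimates [12, 3].

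**Theorem 8** *Let $\ell$ take values in $\{0,1\}$ and have Helly number exactly $p$, with $2\le p<\infty$. Let $|\mathcal X|\ge2$, $1\le k\le n$ and $v\in[0,1]$. There are an algorithm and a distribution such that $\mathbb P(\mathrm{CV}_k\le v)\ge p^{-p}/2$, while every hypothesis $h$ satisfies*

$$
\mathrm{risk}(h)\ge
\begin{cases}
\dfrac1p&\text{if }k<p,\\[2mm]
\dfrac1{8p}\Big(v+\phi(v)+\dfrac1n\Big)&\text{if }k\ge p.
\end{cases}
$$

*Proof.* By the definition of $p$, there are $p$ constraints with no common solution, any $p-1$ of which have one. None of them is vacuous, so each requires zero loss on one label. We obtain labels $y_1,\dots,y_p$ and decisions $d_1,\dots,d_p$ such that $\ell(d_j,y_l)=0$ for $l\ne j$, while every decision has loss $1$ on some $y_l$.

Call two of the instances $0$ and $1$. With probability $1-u$, let the example be $(0,y_1)$. Otherwise, let it be $(1,y_l)$ with $l$ uniform in $[p]$. Every hypothesis has risk at least $u/p$.

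Let $R$ be the number of sample instances equal to $1$, and let $c_l$ be the number of occurrences of $(1,y_l)$, reduced modulo $p$. By Markov's inequality and the pigeonhole principle, there is a vector $b\in\mathbb Z_p^p$ for which

$$
G=\{R\le2un,\ c=b\}
$$

has probability at least $p^{-p}/2$.

The algorithm predicts $d_2$ on instance $0$. On instance $1$, it predicts $d_j$ for the first $j$ such that the number of training examples equal to $(1,y_j)$ is congruent to $b_j$ modulo $p$. If there is no such $j$, it predicts arbitrarily.

Suppose that $G$ holds and that $T$ contains at most $p-1$ examples with instance $1$. The congruence for $j$ then holds exactly when $(1,y_j)$ does not occur in $T$, and this is true for some $j$. Hence $H_T$ has zero loss on $T$. It follows that an error on $i\in T$ requires $X_i=1$ and at least $p-1$ further such indices in $T$. Therefore, on $G$,

$$
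\mathrm{CV}_k\le\frac Rn\min\left\{1,\ \binom{k-1}{p-1}\Big(\frac Rn\Big)^{p-1}\right\}. \tag{6}
$$

If $k<p$, the right-hand side is zero and we take $u=1$. Otherwise, take

$$
u=\frac12\max\left\{v,\ \phi(v),\ \frac1{2n}\right\}\ge\frac18\Big(v+\phi(v)+\frac1n\Big).
$$

According to which term attains the maximum, $G$ implies $R/n\le v$, or $R/n\le\phi(v)$, or $R=0$. In each case (6) gives $\mathrm{CV}_k\le v$. ∎

Next we show that the usual ways of using an ensemble cannot achieve (1). A *weighted vote* is a majority vote of the $H_T$ with nonnegative weights summing to one. The weights may depend on the sample, but not on the test instance. Selecting a single hypothesis is a special case.

**Proposition 9** *For all $1\le k\le n$ and $0<\delta<1$, there are a binary classification problem and an algorithm such that, with probability at least $\delta$, $\mathrm{CV}_k=0$ and every weighted vote has risk at least $1-\delta^{1/(16k)}$.*

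This lower bound is of order $\min\{1,\ln(1/\delta)/k\}$.

*Proof.* Put $\lambda=\frac12\ln(1/\delta)$ and $j=\lfloor n/(4k)\rfloor+1$. For a small $\eta>0$, let an instance consist of

$$
N=\left\lceil\lambda\Big/\Big(\tbinom nj\eta^j\Big)\right\rceil
$$

independent $\mathrm{Bernoulli}(\eta)$ coordinates. The label is always $0$. The algorithm predicts $1$ on $x$ exactly when some coordinate equals $1$ in $x$ and in at least $j-1$ training instances. All limits below are taken as $\eta\to0$.

If no coordinate equals $1$ in $j$ or more sample instances, then $\mathrm{CV}_k=0$. This event has probability at least $\big(1-\binom nj\eta^j\big)^N\to\sqrt\delta$.

For each $J\subseteq[n]$ of size $j-1$, let $N_J$ count the coordinates that equal $1$ in exactly the sample instances indexed by $J$. This count is binomial, and $\eta N_J\to\lambda/\binom nj$ in probability. If a fresh instance has a $1$ in any of these coordinates, every $H_T$ with $T\cap J=\emptyset$ errs on it.

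A uniform $J$ meets any fixed $T$ with probability at most $k(j-1)/n\le1/4$. By Markov's inequality, for any weights, at least half of the sets $J$ are disjoint from a strict weighted majority of the sets $T$. Hence, simultaneously for all weights, the vote has risk at least

$$
1-(1-\eta)^{\frac12\binom n{j-1}\min_JN_J}.
$$

This converges in probability to $1-\exp\big(-\lambda j/(2(n-j+1))\big)$, which is strictly greater than $1-e^{-\lambda/(8k)}=1-\delta^{1/(16k)}$. Since $\sqrt\delta>\delta$, any sufficiently small $\eta$ proves the claim. ∎

Finally, $k$ must grow with the confidence. For classification and $q=\lfloor k/2\rfloor\ge1$, Theorem 6 gives

$$
\mathbb P\big(W_k=0,\ \mathrm{risk}(\widetilde H)>u\big)\le\Big(\frac q{nu}\Big)^q.
$$

A polynomial tail, with degree of order $k$, is the best possible.

**Proposition 10** *If $1\le k\le nu$ and $u\le1/2$, there are a binary classification problem and an algorithm such that every hypothesis has risk at least $u$, yet $\mathbb P(W_k=0)\ge\frac12(5nu)^{-2k}$.*

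*Proof.* We use the power-sum method for identifying missing items (see [9]). Let $F=\lceil4(nu)^2\rceil$. With probability $2u$, draw $X$ uniformly from $[F]$ and give it an independent uniform label. Otherwise, let $(X,Y)=(0,0)$. Every hypothesis has risk at least $u$. The nonzero sample instances are distinct with probability at least $1-\binom n2(2u)^2/F\ge1/2$.

Choose a prime $r$ with $2F<r\le4F$, so that $k<r\le(5nu)^2$. Encode $(x,y)$ as $x+Fy\in\mathbb F_r$. There is a vector $b\in\mathbb F_r^k$ such that, with probability at least $r^{-k}/2$, the nonzero instances are distinct and the first $k$ power sums of the encoded sample equal $b$.

On this event, subtracting the training power sums from $b$ gives the first $k$ power sums of the $k$ held-out codes. Since $r>k$, Newton's identities determine the multiset of these codes. An algorithm with $b$ built in can therefore recover the held-out examples and classify all of them correctly. ∎

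## 5 Conclusions and open problems

We have shown that the fast term in a risk bound for arbitrary algorithms can be governed by the size of the whole sample rather than by the number of held-out examples. For $\{0,1\}$-valued losses with finite Helly number $p\ge2$, this happens exactly when $k\ge p$. Theorems 5 and 8 give the optimal rate up to factors depending on $p$.

Three questions remain. The first is computational: the ensemble has $\binom nk$ members, so our high-confidence classifier takes $n^{O(\ln(1/\delta))}$ runs of the learner, and we do not know whether far fewer runs suffice. Second, $W_k$ can be much larger than $\mathrm{CV}_k$. Theorem 8 rules out replacing one by the other in Theorem 6, but an intermediate statistic might retain the same tails. Third, when the leave-$k$-out error of a binary classifier is zero, our results place the optimal tail exponent between $\lfloor k/2\rfloor$ and $2k$. Its exact value is open.
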